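# THE DIRICHLET PROCESS POSTERIOR FINDS THE UNKNOWN NORMAL ERROR VARIANCE FOR LIGHT-TAILED TARGETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When observations carry a normal error of unknown variance, the likelihood cannot separate the true variance from any smaller value, because the difference can be moved into the target distribution. We prove that a Dirichlet process prior on the target resolves this ambiguity without any identifiability constraint on its support. The posterior is consistent for both the variance and the target whenever the target has no normal component and its tails are bounded by $\exp(-c|x|^a)$ with $a>2/3$. The base measure may be a Student law or a normal law with an inverse gamma variance; a fixed normal law is allowed if $a>2$. For bounded targets, the posterior of the variance contracts at the minimax rate $\ln\ln n/\ln n$. The same rate holds for ordinary smooth densities under a two-sided tail condition. The proof compares prior probabilities of likelihood neighbourhoods through a non-collision probability for Brownian bridges.

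*Key words and phrases:* Bayesian nonparametrics, deconvolution, Dirichlet process, partial identification, posterior consistency, total positivity.

## 1. Introduction

In the deconvolution problem, a distribution $F_0$ is to be recovered from the data

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where the $X_j$ have distribution $F_0$, the errors $\varepsilon_j$ are $\mathrm N(0,v_0)$, and all these variables are independent. We write $\varphi_v$ for the $\mathrm N(0,v)$ density, $p_{F,v}=F*\varphi_v$, $p_0=p_{F_0,v_0}$, and $\psi$ for Fourier transforms. The classical theory (Carroll and Hall (1988), Fan (1991)) takes $v_0$ as known. If it is unknown, one meets the identity

$$p_{F_0*\mathrm N(0,v_0-v),\,v}=p_0\qquad\text{for all }v\in(0,v_0).\tag{1}$$

Suppose that $F_0$ has *no normal component*, that is, it is not of the form $F*\mathrm N(0,t)$ with $t>0$. Then $v_0$ is the largest variance compatible with the distribution of the data, but all smaller values fit equally well.

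Existing procedures are designed to exclude those smaller values. Matias (2002) studies targets without a normal component. Butucea and Matias (2005) use a lower bound on $|\psi_{F_0}|$. Meister (2006) treats a completely unknown variance for densities satisfying

$$C_1|t|^{-\beta}\le|\psi_{F_0}(t)|\le C_2|t|^{-\beta}\quad\text{for }|t|\ge T,\qquad\beta>1.\tag{2}$$

Schwarz and Van Bellegem (2010) and Kotekal (2024) restrict the support. Kim and Sen (2026) search for the largest normal component near the empirical distribution.

We ask whether any such device is needed. The standard Bayesian procedure puts a Dirichlet process prior on $F$ and an independent prior on $v$ (Ferguson (1973), Lo (1984)). The support of this prior contains the whole curve (1). The posterior estimates $p_0$ almost at the parametric rate under suitable tail conditions (Ghosal and van der Vaart (2001)), but this says nothing about its position along the curve. Nguyen (2013) and Rousseau and Scricciolo (2024) obtain rates for $F$ when the error distribution is known. The closest work is Bariletto, Le, Rinaldo and Ho (2026). They allow an unknown scale and bound the parameter error by the distance between mixture densities. Such a bound requires an identifiable parameter set, and cannot hold along (1).

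There are reasons to expect failure. In regular partially identified models, the posterior stays spread over the identified set (Moon and Schorfheide (2012)). The number of clusters in a Dirichlet mixture is inconsistent for the number of components (Miller and Harrison (2014)). Posteriors for the variance can also be inconsistent in normal means models (Finocchio and Schmidt-Hieber (2020)). On the other hand, a prior can favour a parsimonious representation. When the truth is a finite mixture, results of this kind are due to Rousseau and Mengersen (2011) and Hairault, Robert and Rousseau (2022). In our problem both competing representations are, in general, infinite mixtures.

We show that, under the following conditions, the posterior selects the end point $(F_0,v_0)$ of the curve (1). Under the prior $\Pi$, the variance $v$ has a continuous positive density on $(0,\infty)$. Independently, $F$ is a Dirichlet process with a fixed precision $\alpha>0$ and a base probability density $h$. The density $h$ is either fixed or drawn from a hyperprior, independently of $v$. For some constant $K$ and all large $t$, we assume that $\Pi(\sup h>t^K)\le e^{-t}$ and that one of the following holds:

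$$\Pi\big(h\ge e^{-Kt^2}\text{ on }[-t,t]\big)\ge t^{-K},\tag{H1}$$

$$\Pi\big(h\ge t^{-K}\text{ on }[-t,t]\big)\ge t^{-K}.\tag{H2}$$

A fixed normal density satisfies (H1). The stronger condition (H2) holds for Student densities, and for a normal density whose variance has an inverse gamma hyperprior.

For the truth, we assume that $v_0\in[1/A,A]$ and

$$F_0(\{|x|>t\})\le A\exp(-t^a/A)\quad\text{for all }t>0,\tag{3}$$

with some $A\ge1$. For $a=\infty$, condition (3) means that $F_0$ is supported by $[-A,A]$. We consider three settings.

(i) $2<a\le\infty$, and (H1) holds.

(ii) $2/3<a\le2$, and (H2) holds.

(iii) $0<a\le2$, (H2) holds, and $F_0$ has a density with $f_0(x)\ge\exp(-Ax^a)$ for $x\ge A$.

The prior involves neither $a$ nor $A$, and a single prior satisfying (H2) serves in all three settings. Settings (i) and (ii) require no smoothness, so $F_0$ may be discrete or singular. Every distribution with a finite exponential moment of $|X|$ falls under (ii). Setting (iii) contains the gamma densities and the Laplace scale mixtures by which Meister (2006) motivates (2).

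## 2. Consistent Estimation

We say that the posterior *concentrates on* sets $E_n$ if $\Pi(E_n\mid Y_1,\dots,Y_n)\to1$ in probability. Throughout, $n$ is large and $L=\ln n$. The positive constants $c$ and $C$ may change from line to line. They depend only on the prior and on the constants in the assumptions. Except for Theorem 2, all statements are uniform over the pairs $(F_0,v_0)$ satisfying those assumptions.

As the likelihood is constant along (1), we have to compare prior probabilities. First we introduce a quantity which measures them. Let $R_0=B_0L^{1/a}$, with $B_0$ so large that $F_0(\{|x|>R_0-1\})\le n^{-10}$ and that the conditions on $h$ apply at $t=R_0$. Set

$$R=R_0+7\sqrt{AL},\qquad d_n=\lceil B_1R\sqrt L\,\rceil,\qquad \eta=\frac{n^{-1/2}}{LRd_n},\qquad b=4+\frac3a,$$

$$v_*=L^{-2b-4},\qquad v_1=v_0-L^{-2},\qquad \Delta=\frac{v_*}{L^3R},\qquad \mathcal Y=\Delta\mathbb Z\cap[-R-1,R+1].$$

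The constant $B_1$ is selected in (P3) below. What matters is that $R$, $d_n$, $1/v_*$, $1/\Delta$, the number of points of $\mathcal Y$ and $n^{-1/2}/\eta$ are all bounded by $L^C$. For $0<v\le v_1$, define

$$w(y)=\Big(p_0(y)+\frac1n\Big)^{1/2},\qquad q_v=F_0*\varphi_{v_0-v}+n^{-3},\qquad k_v(y,x)=\frac{\varphi_v(y-x)\,q_v(x)}{w(y)},$$

$$Z(v)=\max\Big\{\eta^{-d}\,\big|\det\big(k_v(y_i,x_j)\big)_{i,j\le d}\big|:\ 0\le d\le d_n,\ y_i\in\mathcal Y,\ x_j\in\mathbb R\Big\}.\tag{4}$$

The empty determinant equals one. Informally, $Z(v)$ counts the statistically distinguishable ways of reweighting the mixing distribution in (1).

We put $\kappa_n=\ln L+R_0^2$ in setting (i), and $\kappa_n=\ln L$ otherwise. The sequence $\delta_n$ is given by

| | (i) | (ii) | (iii) |
|---|---|---|---|
| $\delta_n$ | $(\ln\ln n)^4(\ln n)^{4/a-2}$ | $(\ln\ln n)^4(\ln n)^{1/a-3/2}$ | $(\ln\ln n)(\ln n)^{-1}$ |

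and tends to zero in each setting. Finally, $\mathcal S$ is the set of distributions which give mass at least $1-n^{-2}$ to some set of at most $L^b$ points.

**Lemma 1.** *There is a set $\mathcal B$ of pairs $(F,v)$ such that*

$$\sup_{\mathcal B}\ n\int\big(\sqrt{p_{F,v}}-\sqrt{p_0}\big)^2\longrightarrow0\qquad\text{and}\qquad\Pi(\mathcal B)\ge Z(v_1)^{-1}\exp(-Cd_n\kappa_n).$$

**Lemma 2.** *Fix $K_1>0$. If $v\in[v_*,v_1]$ and $\sup h\le L^{K_1}$, then*

$$\Pi\Big(F\in\mathcal S,\ \ |p_{F,v}-p_0|\le L^{K_1}n^{-1/2}w\ \text{ on }[-R-2,R+2]\ \Big|\ h\Big)\le Z(v)^{-1}L^{Cd_n},$$

*where $C$ may depend on $K_1$.*

**Lemma 3.** *For every $K_2>0$ there is an $M$ such that*

$$Z(v)\ge Z(v_1)\exp(K_2d_n\kappa_n)\qquad\text{for all }v\in[v_*,v_0-M\delta_n].$$

The function $Z$ enters Lemmas 1 and 2 with the same exponent. Therefore we never have to evaluate it, and the comparison in Lemma 3 suffices. This gives our main result: the posterior does not move the error into the target.

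**Theorem 1.** *In each of the settings* (i)−(iii)*, there is an $M$ such that the posterior concentrates on $\{v\ge v_0-M\delta_n\}$.*

**Theorem 2.** *In each of the settings* (i)−(iii)*, assume that $F_0$ has no normal component. Then the posterior concentrates on every neighbourhood of $(F_0,v_0)$, where the distributions carry the weak topology.*

These theorems cannot follow from support conditions on the prior. Indeed, add to $\Pi$ an atom of mass $\pi_0$ at a point of the curve (1), and rescale the rest. The integrated likelihood ratio has mean one. Hence, for every $n$, that atom keeps posterior mass at least $\pi_0/2$ with probability at least $1/2$.

The amount by which $v_0$ can be overestimated depends on how far $F_0$ is from having a normal component.

**Theorem 3.** *In each of the settings* (i)−(iii)*, there is an $M$ such that the posterior concentrates on $\{v_0-M\delta_n\le v\le v_0+M\gamma_n\}$ in the following cases.*

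| | condition on $F_0$ | $\gamma_n$ |
|---|---|---|
| (a) | support in $[-A,A]$ | $(\ln\ln n)(\ln n)^{-1}$ |
| (b) | $\lvert\psi_{F_0}(t)\rvert\ge C_1t^{-\beta}$ for $t\ge T$ | $(\ln\ln n)(\ln n)^{-1}$ |
| (c) | $\lvert\psi_{F_0}(t)\rvert\ge\exp(-C_1t^r)$ for $t\ge T$, where $0<r<2$ | $(\ln n)^{r/2-1}$ |

*In particular, it concentrates on $\{|v-v_0|\le M\gamma_n\}$ in case* (a)*, and in cases* (b) *and* (c) *under setting* (iii).

The rate in (a) is the minimax rate for bounded means (Kotekal (2024)). The rates in (b) and (c) are those of Butucea and Matias (2005). Those authors construct estimators for the particular conditions, whereas here one posterior attains all three rates.

Draws of $F$ are discrete, so they must be smoothed for density estimation. With $\omega_n=(\ln n/\ln\ln n)^{1/2}$, let

$$f_F(x)=(2\pi)^{-1}\int_{-\omega_n}^{\omega_n}e^{-itx}\psi_F(t)\,dt.$$

**Theorem 4.** *Assume setting* (iii) *and* (2)*. The posterior concentrates on the set where $\|f_F-f_0\|^2_{L_2(\mathbb R)}$ is at most a constant times*

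| $\beta<2.5$ | $\beta=2.5$ | $\beta>2.5$ |
|---|---|---|
| $(\ln\ln n/\ln n)^{\beta-0.5}$ | $(\ln\ln n)^3(\ln n)^{-2}$ | $(\ln\ln n/\ln n)^2$ |

Theorem 2 of Meister (2006) gives these rates, in mean and without tail conditions, for an estimator which uses $\beta$ and $C_1$. The posterior uses neither.

We do not claim that the one-sided rates $\delta_n$ or the rates in Theorem 4 are optimal. Our proof does not cover targets with polynomial tails, or a fixed normal base density when $a\le2$.

## 3. Proofs

We begin with five facts which are used repeatedly.

**(P1)** *Slow variation.* For $t\in[L^{-2},A]$ we have $|\varphi_t'(x)|\le L^2\varphi_t(x)+n^{-3}$. To see this, treat $|x|\le L^2t$ and $|x|>L^2t$ separately. Consequently $\ln w$ and $\ln q_v$ are Lipschitz with constant $L^2$. Also, $q_v\le L$ and $n^{-1/2}\le w\le C$.

**(P2)** *Local polynomial approximation.* Let $u=\mu*\varphi_v$, where $v\ge v_*$ and $\mu$ is a signed measure of total variation at most $n$. On a complex disc of radius $\sqrt v$ with real centre, $|u|\le nv_*^{-1/2}$. By Cauchy's estimates, on any interval of length $v_*$, the function $u$ is within $n^{-10}$ of a polynomial of degree at most $L$. For such polynomials $Q$, Markov's inequality states that

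$$\max_I|Q'|\le2L^2|I|^{-1}\max_I|Q|.\tag{5}$$

Hence, if $|u(y)|\ge n^{-5}$, then $|u|\ge|u(y)|/2$ on an interval of length $v_*/(8L^2)$ lying within distance $v_*$ of $y$. This interval contains a whole cell of the grid $\Delta\mathbb Z$. By (P1), $w$ and $q_v$ change by at most a constant factor over this distance.

**(P3)** *The maximal determinant.* We use the maximal volume principle of Goreinov and Tyrtyshnikov (2001). Write $k=k_{v_1}$ and $q=q_{v_1}$. From now on, $d$, $y_1<\dots<y_d$ and $x_1<\dots<x_d$ attain $Z(v_1)$, and $\Lambda=(k(y_i,x_j))$. This matrix is invertible because $Z(v_1)\ge1$. Comparison with its minors of order $d-1$ shows that the entries of $\Lambda^{-1}$ are bounded by $1/\eta$. So the least singular value of $\Lambda$ is at least $\eta/d$.

Cover $[-R-1,R+1]$ by at most $CR/\sqrt L$ intervals of length $\sqrt L$. On the complex disc of radius $\sqrt L$ around any of their centres, $\varphi_{v_1}(\cdot-x)$ is bounded by $e^{CL}$, uniformly in $x\in\mathbb R$. On each interval it is therefore within $n^{-3}$ of a polynomial of degree at most $CL$. Thus $\Lambda$ is entrywise within $n^{-2}$ of a matrix of rank at most $CR\sqrt L$. The bound on the least singular value forces $d\le CR\sqrt L$, with $C$ independent of $B_1$. We select $B_1>C$, so that $d<d_n$.

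For $y\in\mathcal Y$ and $x\in\mathbb R$, let $k(y,\mathbf x)$ be the row with entries $k(y,x_j)$, and $k(\mathbf y,x)$ the column with entries $k(y_i,x)$. Adding a row and a column to $\Lambda$ cannot improve (4). Hence

$$\big|k(y,x)-k(y,\mathbf x)\Lambda^{-1}k(\mathbf y,x)\big|\le\eta.\tag{6}$$

Replacing a row or a column cannot improve (4) either. By Cramer's rule, all entries of $k(y,\mathbf x)\Lambda^{-1}$ and of $\Lambda^{-1}k(\mathbf y,x)$ lie in $[-1,1]$.

Finally, each column of $\Lambda$ has norm at least $\eta/d$, so $q(x_j)\ge n^{-2}$. As $q\le2n^{-3}$ outside $[-R_0,R_0]$, all the $x_j$ lie in $[-R_0,R_0]$.

**(P4)** *Real zeros* (Pólya and Szegő (1976, Part V, Chapter 1)). Let the $\lambda_i$ be distinct real numbers. A nonzero function $\sum_iQ_i(t)e^{\lambda_it}$, with real polynomials $Q_i$, has fewer than $\sum_i(1+\deg Q_i)$ real zeros. If the $\lambda_i$ increase, the number of real zeros of a nonzero sum $\sum_ig_ie^{\lambda_it}$ is at most the number of sign changes of $(g_i)$. Zeros are counted with multiplicity.

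**(P5)** *The gamma process.* Given $h$, we may write $F=\Gamma/\Gamma(\mathbb R)$, where $\Gamma=\sum s_i\delta_{\theta_i}$ and the points $(s_i,\theta_i)$ form a Poisson process with intensity

$$\nu(ds,d\theta)=\alpha s^{-1}e^{-s}h(\theta)\,ds\,d\theta.$$

The total mass $\Gamma(\mathbb R)$ is gamma distributed with shape $\alpha$ and is independent of $F$. The multivariate Mecke formula (Last and Penrose (2018, Theorem 4.4)) states that, for measurable $H\ge0$,

$$\mathrm E\sum H\big((s_j,\theta_j)_{j\le r},\Gamma\big)=\int\mathrm E\,H\Big((s_j,\theta_j)_{j\le r},\,\Gamma+\sum_{j\le r}s_j\delta_{\theta_j}\Big)\,d\nu^r.$$

The sum on the left runs over all ordered $r$-tuples of distinct points of the process.

**Proof of Lemma 1.** We first select the locations of $r=d+2$ atoms, and then their weights.

Call a finite tuple of points $\theta_j\in[-R_0,R_0]$ *admissible* if there are $c_j\ge0$ with

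$$\sum_jc_j=2R_0,\qquad\Big|\sum_jc_jq(\theta_j)-1\Big|\le n^{-2},\qquad\Big|\sum_jc_jk(y_i,\theta_j)-\frac{p_0(y_i)}{w(y_i)}\Big|\le n^{-2}\quad(i\le d).\tag{7}$$

Divide $[-R_0,R_0]$ into equal intervals $I$ of length between $v_*/2$ and $v_*$. We claim that a tuple is admissible if every point of every $I$ is within $|I|L^{-5}$ of some $\theta_j\in I$.

Let $Q$ be a polynomial of degree at most $L$ with $\max_I|Q|=1$ which is nonnegative at the points $\theta_j\in I$. By (5), $Q\ge-2L^{-3}$ on $I$, and $Q\ge1/2$ on a subinterval of length $|I|/(4L^2)$. So $\int_IQ>0$. By Farkas' lemma, these points carry a quadrature rule for Lebesgue measure on $I$ which has nonnegative weights $c_j$ and is exact up to degree $L$.

Cauchy's estimates on discs of radius $1/L$ show that $q$ and $q\,\varphi_{v_1}(y-\cdot)$ are within $n^{-10}$ of such polynomials on $I$. Moreover,

$$\int_{-R_0}^{R_0}q=1+O(R_0n^{-3}),\qquad\int_{-R_0}^{R_0}k(y,x)\,dx=\frac{p_0(y)}{w(y)}+O(n^{-5/2}).\tag{8}$$

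The claim follows.

Consequently, $N=\lceil L^C\rceil\ge r$ independent uniform points in $[-R_0,R_0]$ are admissible with probability at least $1/2$. Condition (7) involves only $r$ linear forms in $(c_j)$. By Carathéodory's theorem for cones, an admissible $N$-tuple contains an admissible $r$-tuple. A union bound, as in Bárány (1982), shows that the admissible $r$-tuples fill a fraction at least $N^{-r}/2$ of $[-R_0,R_0]^r$.

Fix an admissible $r$-tuple. Put $c_j^*=c_j+n^{-2}$ and $s_j^*=c_j^*q(\theta_j)\ge n^{-5}$. Let $\Lambda_\theta$ be the $d\times r$ matrix $(c_j^*k(y_i,\theta_j))$. We consider the weights $s_j=s_j^*(1+u_j)$, with $u$ in the ellipsoid

$$\mathcal E=\big\{u\in\mathbb R^r:\ |u|^2+\eta^{-2}|\Lambda_\theta u|^2+n^2\langle s^*,u\rangle^2\le1/4\big\}.$$

The determinant of $I+\eta^{-2}\Lambda_\theta^\top\Lambda_\theta$ is the sum of the squares of all minors of $\Lambda_\theta/\eta$, including the empty one. By (4), it is at most $2^{d+r}(3R_0)^{2d}Z(v_1)^2$. The rank one term in $\mathcal E$ multiplies this determinant by at most $1+4n^2$. Since $d_n\ge cL$, we obtain

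$$\operatorname{vol}(\mathcal E)\ge L^{-Cd_n}Z(v_1)^{-1}.\tag{9}$$

Let $\Gamma'=\sum_{j\le r}s_j\delta_{\theta_j}$. Its total mass is $1+O(1/n)$. The function $e=(\Gamma'*\varphi_{v_1}-p_0)/w$ satisfies $|e(y_i)|\le\eta$ for $i\le d$. By (8), $e(y)$ equals, up to $O(n^{-5/2})$, the integral of $k(y,\cdot)$ against a signed measure of total variation at most $CR_0$. Integrating (6) against this measure gives $|e|\le Cd_n\eta$ on $\mathcal Y$. By (P2), this bound extends to $[-R,R]$.

Let $\mathcal B$ consist of the pairs $(F,v)$ with $|v-v_1|\le n^{-2}$ for which $F$ is the normalization of such a $\Gamma'$ plus a measure of mass less than $n^{-6}$. These changes preserve the bound

$$|p_{F,v}-p_0|\le Cd_n\eta\,w\quad\text{on }[-R,R].$$

Both densities have mass $O(n^{-6})$ outside $[-R,R]$. We bound $(\sqrt p-\sqrt{p_0})^2$ by $(p-p_0)^2/p_0$ where $p_0\ge1/n$, and by $|p-p_0|$ elsewhere. This yields

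$$n\int\big(\sqrt{p_{F,v}}-\sqrt{p_0}\big)^2\le CRd_n\eta\sqrt n+O(n^{-5})=O(1/L).$$

It remains to bound $\Pi(\mathcal B)$. As $s_j\ge n^{-5}/2>n^{-6}$, the $r$ selected atoms are the largest ones. So the Mecke formula counts each realization of $\Gamma$ at most $r!$ times. Also $ds_j/s_j\ge(2/3)\,du_j$ and $\prod_je^{-s_j}\ge e^{-2}$. By (9), the conditional probability, given $h$, that $F$ has the required form is at least

$$\frac{c^r}{r!}\,\Big(\inf_{[-R_0,R_0]}h\Big)^r\,N^{-r}\,L^{-Cd_n}Z(v_1)^{-1}\,\mathrm P\big(\Gamma(\mathbb R)<n^{-6}\big).$$

The last factor is at least $cn^{-6\alpha}$. The infimum of $h$ exceeds $e^{-C\kappa_n}$ with prior probability at least $R_0^{-K}$. The condition on $v$ has probability at least $cn^{-2}$. Multiplying these bounds proves the lemma. ∎

**Proof of Lemma 2.** Put $\eta_+=L^{K_1}n^{-1/2}$. We intersect the event in the lemma with the independent event $\Gamma(\mathbb R)\in[1,1+1/n]$, whose probability is at least $c/n$. It suffices to bound the probability of the intersection. On it,

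$$|\Gamma*\varphi_v-p_0|\le2\eta_+w\quad\text{on }[-R-2,R+2].\tag{10}$$

We shall select atoms of $\Gamma$ whose weights and locations are tightly constrained by (10). The selection is of the weak greedy type (compare Binev et al. (2011)).

*Selection of the atoms.* Consider the vectors $e_x=(\varphi_v(y-x)/w(y))_{y\in\mathcal Y}$ in Euclidean space, and their derivatives $e_x'$ with respect to $x$. Suppose that atoms at distinct points $\theta_1,\dots,\theta_{j-1}$ have been selected. Set

$$V_j=\operatorname{span}\{e_{\theta_i},e'_{\theta_i}:i<j\},\qquad a_j=\max_x\ q_v(x)\operatorname{dist}(e_x,V_j).$$

We stop if $j>d_n$ or if $a_j\le\eta_*:=L^{K_3}\eta_+$, where $K_3$ is a large constant.

Otherwise, let $x^*$ attain the maximum. Normalize the component of $e_{x^*}$ orthogonal to $V_j$, and let $G_j(\theta)$ be its inner product with $e_\theta$. Then

$$G_j(\theta)=\sum_{y\in\mathcal Y}g_j(y)\varphi_v(y-\theta),\qquad|g_j|\,w\le1,\qquad G_j(x^*)q_v(x^*)=a_j,$$

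and both $G_j$ and $G_j'$ vanish at $\theta_1,\dots,\theta_{j-1}$.

The key observation is that $G_j\ge0$ on $\mathbb R$. Up to a positive factor, $g_j(y)$ is a linear combination of the $2j-1$ functions $e^{x^*y/v}$, $e^{\theta_iy/v}$ and $ye^{\theta_iy/v}$, $i<j$. By (P4), the sequence $g_j$ has at most $2j-2$ sign changes. By (P4) again, $G_j$ has at most $2j-2$ real zeros. The $j-1$ double zeros exhaust this number, and $G_j(x^*)>0$.

Nonnegativity and (P2) give $\int G_jq_v\ge cv_*L^{-2}a_j$. On the other hand, (1) implies

$$\int G_jq_v=\sum_yg_j(y)p_0(y)+O(n^{-2}).$$

By (10), the sum differs from $\int G_j\,d\Gamma$ by at most $2|\mathcal Y|\eta_+$. If $K_3$ is large enough, we conclude that $\int G_j\,d\Gamma\ge cv_*L^{-2}a_j$.

Since $F\in\mathcal S$ and $G_j\le L^C\sqrt n$, all but $O(1/n)$ of this integral comes from at most $L^b$ atoms. Hence $\Gamma$ has an atom $(s_j,\theta_j)$ with

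$$s_jG_j(\theta_j)\ge L^{-C}a_j.\tag{11}$$

We select it. It differs from the earlier atoms, where $G_j$ vanishes. Furthermore, (11) gives $G_j(\theta_j)\ge1/n$, and so $|\theta_j|\le CR$.

*Comparison with $Z(v)$.* Let $J\le d_n$ be the number of selected atoms. Take any nonsingular matrix occurring in (4). For each $j\le J+1$, its columns are within distance $a_j$ of a space of dimension at most $2j-2$. Its singular values of index at least $2j-1$ are therefore bounded by $\sqrt{d_n}\,a_j$. The stopping rule and $\eta\le\eta_*\le L^C\eta$ imply

$$Z(v)\le L^{Cd_n}\prod_{j\le J}(a_j/\eta)^2.\tag{12}$$

If $J=0$ for some realization, then (12) makes the lemma trivial. So assume that $J\ge1$.

*A large Jacobian.* Put $\tau=\Delta/v$ and $\tilde G_j(\theta)=(e^{\tau(\theta-\theta_j)}-1)G_j(\theta)$. We have

$$e^{\tau\theta}\varphi_v(y-\theta)=e^{\tau y+v\tau^2/2}\varphi_v(y+\Delta-\theta)$$

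and $\tau R\le L^{-3}$. So $\tilde G_j(\theta)=\sum_{y\in\mathcal Y'}\tilde g_j(y)\varphi_v(y-\theta)$, where $\mathcal Y'=\mathcal Y\cup(\mathcal Y+\Delta)$ and $|\tilde g_j|w\le C$. This function has double zeros at the earlier atoms. At the new atom, $\tilde G_j(\theta_j)=0$ and $\tilde G_j'(\theta_j)=\tau G_j(\theta_j)$.

Consider the map

$$\Phi:\ (\ln s_j,\theta_j)_{j\le J}\ \longmapsto\ \Big(\sum_{j\le J}\frac{s_j\varphi_v(y-\theta_j)}{w(y)}\Big)_{y\in\mathcal Y'}.$$

Multiply its derivative at the selected atoms from the left by the $2J$ rows $g_jw$ and $\tilde g_jw$, extending $g_j$ by zero. The product is triangular, with determinant $\prod_j\tau\,(s_jG_j(\theta_j))^2$. We apply the Cauchy–Binet formula, (11) and (12). They give a set $U\subset\mathcal Y'$ of $2J$ points such that the corresponding coordinates $\Phi_U$ satisfy

$$|\det D\Phi_U|\ge L^{-Cd_n}\eta^{2J}Z(v)\tag{13}$$

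at the selected atoms. For given $J$, the right side is not random.

*Integration.* Fix $J$ and $U$. The map $\Phi_U$ is injective on $\{\theta_1<\dots<\theta_J\}$. Indeed, two distinct preimages of one point would give a nonzero exponential sum with at most $2J$ terms and $2J$ zeros, contrary to (P4).

We use the Mecke formula to count the $J$-tuples of atoms, with increasing locations, for which (13) holds while $\Gamma$ satisfies (10). Given the rest of the process, (10) confines $\Phi_U$ to a cube of side $4\eta_+$. In the coordinates $(\ln s,\theta)$, the intensity $\nu$ has density at most $\alpha L^{K_1}$. By a change of variables, the expected number of these tuples is at most

$$\frac{(\alpha L^{K_1})^J(4\eta_+)^{2J}}{L^{-Cd_n}\eta^{2J}Z(v)}\le\frac{L^{Cd_n}}{Z(v)}.$$

There are at most $L^{Cd_n}$ choices of $J$ and $U$. Summing over them proves the lemma. ∎

**Proof of Lemma 3.** We show that the points $x_j$ of (P3) are crowded, and that crowding forces $Z$ to grow as $v$ decreases.

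*Counting the points.* Let $c_1\in(0,1)$ be a small constant. Let $I$ be an interval with $L^{-2}\le|I|\le c_1\sqrt L$ on which $q\ge n^{-1/8}$. Then $I\subset[-R_0,R_0]$. Take a grid point $y_0\in I$, and let $r$ be the number of the $x_j$ within distance $8\sqrt{AL}$ of $y_0$. We claim that

$$r\ge\frac{cL}{\ln(C\sqrt L/|I|)}.\tag{14}$$

We may assume that $r\le c_1L$. Choose a multiple $\tau$ of $\Delta$ between $L^{-1/2}/2$ and $L^{-1/2}$. Put $\zeta(x)=\exp(\tau(x-y_0)/v_1)$ and

$$G(x)=\varphi_{v_1}(x-y_0)\prod_j\frac{\zeta(x)-\zeta(x_j)}{1+\zeta(x_j)},$$

where the product runs over those $r$ points. Expanding the product gives

$$G(x)=\sum_{i=0}^rg_i\varphi_{v_1}(y_0+i\tau-x),\qquad\sum_i|g_i|\le e^{(r\tau)^2/(2v_1)}\le n^{1/16},$$

if $c_1$ is small. All points $y_0+i\tau$ lie in $\mathcal Y$. The function $G$ vanishes at the $r$ near points and is bounded by $n^{-2}$ at the other $x_j$. Thus (6) yields, for every $x$,

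$$|G(x)|q(x)\le C\eta n^{1/16}+\sum_{j\le d}|G(x_j)|q(x_j)\le n^{-7/16}.$$

On $I$ we have $\varphi_{v_1}(x-y_0)q(x)\ge cn^{-3/16}$. The interval $\zeta(I)$ has length at least $c|I|/\sqrt L$, and $\zeta(x_j)\le C$ at the near points. By Chebyshev's theorem, the maximal modulus of a monic polynomial of degree $r$ on an interval of length $\ell$ is at least $(\ell/4)^r$. Hence $(c|I|/\sqrt L)^r\le Cn^{-1/4}$, which proves (14).

There is always a point at which $q\ge1/(4R_0)$. By (P1), we may apply (14) with $|I|=L^{-2}$. Therefore

$$\text{at least }cL/\ln L\text{ of the }x_j\text{ lie in an interval of length }C\sqrt L.\tag{15}$$

In setting (iii), $q\ge n^{-1/8}$ on $[A+1,cL^{1/a}]$. If $c_1$ is small, this range contains at least $cL^{1/a-1/2}$ intervals of length $c_1\sqrt L$ whose $8\sqrt{AL}$-neighbourhoods are disjoint. So (14) gives

$$d\ge cd_n\quad\text{in setting (iii).}\tag{16}$$

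*Non-colliding bridges.* Let $\delta=v_1-v\ge L^{-2}$. For $z_1<\dots<z_d$, consider independent Brownian bridges from $x_j$ to $z_j$ in time $\delta$. Let $P(z)$ be the probability that no two of them meet. The formula of Karlin and McGregor (1959) states that

$$\det\big(\varphi_\delta(z_i-x_j)\big)=P(z)\prod_j\varphi_\delta(z_j-x_j).$$

Since $\varphi_{v_1}=\varphi_v*\varphi_\delta$, the continuous Cauchy–Binet formula gives

$$\det\big(\varphi_{v_1}(y_i-x_j)\big)=\int_{z_1<\dots<z_d}\det\big(\varphi_v(y_i-z_j)\big)\det\big(\varphi_\delta(z_i-x_j)\big)\,dz.$$

Inserting the weights and using (4), we obtain

$$\frac{Z(v_1)}{Z(v)}\le\int_{z_1<\dots<z_d}P(z)\prod_{j\le d}\rho_j(z_j)\,dz,\qquad\rho_j(z)=\frac{\varphi_\delta(z-x_j)\,q(x_j)}{q_v(z)}.\tag{17}$$

Call $z_j$ *near* if $|z_j-x_j|\le4\sqrt{\delta L}$, and *far* otherwise. We have $q_v=q*\varphi_\delta$. Restricting this convolution to the $L^{-3}$-neighbourhood of $x_j$ shows that $\rho_j\le CL^3$ at near points. Since $\rho_j(z)\le Ln^3\varphi_\delta(z-x_j)$ everywhere, the integral of $\rho_j$ over the far points is at most $n^{-4}$. In particular, $\int\rho_j\le L^C$.

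Next consider a group of $m$ bridges, numbered $1,\dots,m$ for the moment. Suppose that their starting points have range $\ell_1$ and their end points have range $\ell_2$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) reads

$$\det\big(e^{x_iz_j/\delta}\big)=\frac{\prod_{i<j}\{(x_j-x_i)(z_j-z_i)/\delta\}}{\prod_{j=1}^{m-1}j!}\int\exp\Big(\delta^{-1}\sum_{i,j}|U_{ij}|^2x_iz_j\Big)dU,$$

where $dU$ is the Haar probability on the unitary group of order $m$. The matrix $(|U_{ij}|^2)$ is doubly stochastic, so the sum in the exponent is at most $\sum_jx_jz_j$. Also $\prod_{j<m}j!\ge(m/6)^{m(m-1)/2}$. By the Karlin–McGregor formula, the probability of no collision within the group is at most

$$\Big(\frac{6\,\ell_1\ell_2}{\delta m}\Big)^{m(m-1)/2}.\tag{18}$$

Suppose that $D$ of the $x_j$ lie in an interval of length $W\ge\sqrt{\delta L}$. Let $m$ be an integer with

$$2\le m\le c_2\min\{\delta D^2/W^2,\ D,\ L\},\tag{19}$$

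where $c_2$ is a small absolute constant. Split the integral (17) into at most $2^d$ parts, according to which of these $D$ indices have far end points.

A part with at least $D/2$ far end points is bounded by $L^{Cd}n^{-2D}$.

In any other part, at least $D/2$ of the end points are near, and they lie in an interval of length $9W$. From them form $g=\lfloor D/(2m)\rfloor\ge D/(4m)$ disjoint groups of $m$ successive near indices. At least half of the groups have both $\ell_1\le4W/g$ and $\ell_2\le36W/g$. For each of these, (19) makes (18) at most $e^{-m(m-1)/2}$. Different groups are independent, so $P(z)\le e^{-Dm/32}$.

Together these bounds give

$$Z(v_1)/Z(v)\le L^{Cd_n}e^{-Dm/32}.\tag{20}$$

*Selection of $D$, $W$ and $m$.* For $v\le v_0-M\delta_n$ we have $M\delta_n/2\le\delta\le A$. By (15), (16) and the inclusion $x_j\in[-R_0,R_0]$, we may use the following values, up to rounding.

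| | order of $d_n$ | $D$ | $W$ | $m$ |
|---|---|---|---|---|
| (i) | $L$ | $cL/\ln L$ | $2R_0+\sqrt{\delta L}$ | $cML^{2/a}(\ln L)^2$ |
| (ii) | $L^{1/a+1/2}$ | $cL/\ln L$ | $C\sqrt L$ | $cML^{1/a-1/2}(\ln L)^2$ |
| (iii) | $L^{1/a+1/2}$ | $cd_n$ | $2R$ | $cM\ln L$ |

The constants do not depend on $M$. In setting (i),

$$\delta D^2/W^2\ge c\min\{\delta L^{2-2/a},L\}/(\ln L)^2,$$

and (19) holds for large $n$ because $a>2$. In setting (ii), $\delta D^2/W^2\ge c\delta L/(\ln L)^2$, and $m=o(D)$ because $a>2/3$. In setting (iii), $\delta D^2/W^2\ge c\delta L$. So (19) holds in each setting, and in each of them $Dm\ge cMd_n\kappa_n$. For large $M$, the lemma follows from (20). ∎

**Proof of Theorem 1.** We combine the lemmas with the usual testing argument (see Ghosal and van der Vaart (2017)).

By Lemma 1, the average over $\mathcal B$ of the distributions of the sample is within $o(1)$ of the true distribution in total variation. Hence, with probability tending to one,

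$$\int\prod_{j=1}^n\frac{p_{F,v}}{p_0}(Y_j)\,d\Pi\ \ge\ \frac{\Pi(\mathcal B)}2\ \ge\ \frac{e^{-Cd_n\kappa_n}}{Z(v_1)}\ \ge\ \exp(-L^{b-1}).\tag{21}$$

The last step uses the crude bound $Z(v_1)\le e^{2d_nL}$.

The integral of the likelihood ratio over a set has expectation equal to the prior probability of that set. So sets of prior probability at most $\exp(-cL^b)$ can be discarded. This applies to $\{\sup h>L^{bK}\}$. It also applies to $\{F\notin\mathcal S\}$. Indeed, the mass left after $m=\lfloor L^b\rfloor$ steps of stick-breaking is $e^{-S}$, where $S$ is a sum of $m$ independent exponential variables with rate $\alpha$, and

$$\mathrm P(S<2L)\le(2\alpha L)^m/m!\le e^{-m}.$$

Consider the cells $I$ of the grid $\Delta\mathbb Z$ which meet $[-R-3,R+3]$. Let $P(I)$, $P_0(I)$ and $\hat P(I)$ be their probabilities under $p_{F,v}$, under $p_0$ and under the empirical distribution. Put $t=L^bn^{-1/2}$, and reject if $|\hat P(I)^{1/2}-P_0(I)^{1/2}|>t$ for some cell. For a sample from $P$, the inequality of Okamoto (1959) gives

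$$\mathrm P\big(|\hat P(I)^{1/2}-P(I)^{1/2}|>t\big)\le2e^{-nt^2}.$$

So the level of the test tends to zero. Its error of the second kind is at most $2\exp(-L^{2b})$, unless

$$|P(I)^{1/2}-P_0(I)^{1/2}|\le2t\quad\text{for all these cells.}\tag{22}$$

By (21), the posterior concentrates on (22).

If $F\in\mathcal S$ and $v<v_*$, then (22) fails. To see this, choose a cell in $[-1,1]$ at distance more than $L^{-b-1}$ from the at most $L^b$ main atoms of $F$. It has $P(I)\le2n^{-2}$, whereas $P_0(I)\ge c\Delta$.

If $v\ge v_*$, then (22) and (P1) give $|P(I)-P_0(I)|\le CL^{2b}n^{-1/2}w(y)$ for all $y$ within distance $v_*$ of $I$. Applying (P2) to $p_{F,v}-p_0$, we get

$$|p_{F,v}-p_0|\le L^{K_1}n^{-1/2}w\quad\text{on }[-R-2,R+2],$$

with a constant $K_1\ge bK$.

By Lemmas 2 and 3, the part of $\{v\le v_0-M\delta_n\}$ which has not been discarded has prior probability at most

$$L^{Cd_n}\,Z(v_1)^{-1}\exp(-K_2d_n\kappa_n).$$

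We divide by the bound $e^{-Cd_n\kappa_n}/Z(v_1)$ from (21). The factor $Z(v_1)$ cancels, and the ratio tends to zero if $K_2$ is large. ∎

**Proof of Theorem 2.** Let $\lambda_n$ be any nonrandom probability measure on $\mathbb R$, and let $\hat\psi$ be the empirical Fourier transform. For a sample from any density $p$, the norm $\|\hat\psi-\psi_p\|_{L_2(\lambda_n)}$ has mean at most $n^{-1/2}$. By the bounded differences inequality, it exceeds $n^{-1/4}/2$ with probability at most $e^{-c\sqrt n}$. The resulting test and (21) show that the posterior concentrates on

$$\big\|\psi_F(t)e^{-vt^2/2}-\psi_{F_0}(t)e^{-v_0t^2/2}\big\|_{L_2(\lambda_n)}\le n^{-1/4}.\tag{23}$$

Take $\lambda_n=\mathrm N(0,1)$. In view of Theorem 1, it suffices to show that any sequence $(F_n,v_n)$ satisfying (23) and $v_n\ge v_0-M\delta_n$ converges to $(F_0,v_0)$.

By (23), the $v_n$ are bounded. So each subsequence has a further subsequence along which $v_n\to v\ge v_0$ and

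$$\psi_{F_n}(t)\longrightarrow\psi_{F_0}(t)e^{(v-v_0)t^2/2}\quad\text{for almost all }t.$$

The limit is continuous and equals one at zero. Lévy's continuity theorem remains valid for almost everywhere convergence. It gives $F_n\to F$ weakly, where $F_0=F*\mathrm N(0,v-v_0)$. As $F_0$ has no normal component, $v=v_0$ and $F=F_0$. ∎

**Proof of Theorem 3.** The lower limit is Theorem 1. For the upper limit, let $(F,v)$ satisfy (23) with $\delta=v-v_0>0$.

In cases (b) and (c), let $\lambda_n$ be the point mass at $t_n=(L/(4A))^{1/2}$. Then $|\psi_{F_0}(t_n)|e^{-v_0t_n^2/2}\ge2n^{-1/4}$. Since $|\psi_F|\le1$, (23) implies

$$\delta\le2t_n^{-2}\ln\big(2/|\psi_{F_0}(t_n)|\big)\le C\gamma_n.$$

In case (a), let $m=\lfloor L/(8\ln L)\rfloor$ and

$$S(x)=\sin^{2m}(x/m)=\sum_{|j|\le m}b_je^{2ijx/m},\qquad\text{where }\sum_j|b_j|=1.$$

Let $\lambda_n$ give mass $|b_j|$ to the point $2j/m$. As $n^{-1/4}\le m^{-2m}$, (23) yields

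$$\int S*\varphi_\delta\,dF\le\int S\,dF_0+e^{2v_0}n^{-1/4}\le(C/m)^{2m}.$$

Put $\delta'=\min\{\delta,1\}$. Starting from any $x$, an $\mathrm N(0,\delta')$ step moves away from the nearest zero of $S$ by a distance between $\sqrt{\delta'm}$ and $2\sqrt{\delta'm}$ with probability at least $e^{-Cm}$. Therefore

$$\inf S*\varphi_\delta\ge\inf S*\varphi_{\delta'}\ge(c\delta'/m)^m.$$

Comparison of the last two displays gives $\delta'\le C/m$, and hence $\delta\le C\gamma_n$.

For the final assertion, note that case (a) falls under setting (i) with $a=\infty$. There, and in setting (iii), $\delta_n=O(\gamma_n)$. ∎

**Proof of Theorem 4.** Let $\lambda_n$ be uniform on $[-\omega_n,\omega_n]$. By Theorem 3, the posterior concentrates on the pairs satisfying both (23) and $|v-v_0|\le M\omega_n^{-2}$. For these pairs and $|t|\le\omega_n$,

$$|e^{(v-v_0)t^2/2}-1|\le Ct^2\omega_n^{-2}.$$

Parseval's identity gives

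$$\|f_F-f_0\|^2_{L_2(\mathbb R)}\le C\omega_n^{-4}\int_{|t|\le\omega_n}t^4|\psi_{F_0}(t)|^2dt+C\omega_ne^{v\omega_n^2}n^{-1/2}+\int_{|t|>\omega_n}|\psi_{F_0}(t)|^2dt.$$

The middle term is $n^{-1/2+o(1)}$. By (2), the sum of the other two terms is $O(\omega_n^{1-2\beta})$ if $\beta<2.5$, $O(\omega_n^{-4}\ln\omega_n)$ if $\beta=2.5$, and $O(\omega_n^{-4})$ if $\beta>2.5$. These are the stated rates. ∎
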